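# Individual treatment effect error: instance-optimal generalization bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalit, Johansson and Sontag bound the error of an individual treatment effect (ITE) model by its factual loss plus a Wasserstein or Maximum Mean Discrepancy (MMD) distance between the treated and control distributions. We replace their inequality with a two-sided, finite-sample bound computed from validation data. It needs no invertible representation, propensity score, overlap constant or noise variance, and it converges to the true error. In the MMD case, and in the Wasserstein case up to dimension four, it is optimal for every covariate distribution and assignment mechanism. Up to constants and an additive $\log(n)/n$, no valid bound is smaller, even one that is given both. In the Wasserstein case from dimension five on, no bound has this property. There we identify the additional cost, for every design, as a nearest-neighbor matching distance.

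## 1 Introduction

A hospital that has fitted a model of which patients benefit from a drug needs to know how wrong the model is. So does an agency that uses such a model to allocate job training. In supervised learning a validation set answers the question directly. Observational data is harder: each record shows the response to one treatment, and the two treatments went to different kinds of people.

We use potential outcomes. A unit has features $x$, a treatment $t\in\{0,1\}$ and potential outcomes $Y_0,Y_1$, of which $y=Y_t$ is observed. We assume *strong ignorability*: $(Y_0,Y_1)\perp t\mid x$ and $0<p(t=1|x)<1$. The ITE is $\tau(x)=\mathbb E[Y_1-Y_0|x]$. A hypothesis $f(x,t)$ estimates it by $\hat\tau_f(x)=f(x,1)-f(x,0)$, with error $\epsilon_{\rm PEHE}(f)=\mathbb E(\hat\tau_f(x)-\tau(x))^2$.

Theorem 1 of Shalit, Johansson and Sontag (2017), henceforth SJS, concerns $f=h(\Phi(x),t)$ with $\Phi$ one-to-one. If the per-unit losses divided by $B_\Phi$ lie in the family defining an Integral Probability Metric (IPM), then

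$$\epsilon_{\rm PEHE}\le 2\left(\epsilon_F^{t=0}+\epsilon_F^{t=1}+B_\Phi\,{\rm IPM}(p_\Phi^{t=1},p_\Phi^{t=0})-2\sigma_Y^2\right).\tag{1}$$

Here $\epsilon_F^{t}$ are the factual losses and $\sigma_Y^2$ is an unknown noise level. The IPM term does not shrink as data accumulates.

Since $\tau$ is identified, the best population-level bound is $\epsilon_{\rm PEHE}$ itself. The real question is how small a bound a sample can justify. We answer it for both function families studied by SJS.

We impute each individual's effect twice, from independent parts of the sample, and average the product of the two residuals. The square root of this *paired loss* equals $\sqrt{\epsilon_{\rm PEHE}}$ up to an observable IPM term (Theorem 1). That term tends to zero, so the bound eventually improves on every population inequality that is not an equality. At a fixed sample size it competes with all valid bounds, one data distribution at a time (Theorem 2). Theorem 3 shows where this stops being possible.

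We assume that the true mean outcomes lie in a known Lipschitz ball or in a ball of a reproducing kernel Hilbert space (RKHS). This is implied by the assumptions SJS use to evaluate $B_\Phi$ in their Theorems 2 and 3. We drop their conditions on $h$, on $\Phi$ and on the smoothness of the noise. We require bounded outcomes, a bounded kernel, and a hypothesis fitted on separate data.

## 2 Related work

Several papers refine (1). Johansson et al. (2022) and Assaad et al. (2021) add sample weights, and the former give finite-sample bounds. Johansson et al. (2019) allow non-invertible representations at the price of an unobservable term. Csillag et al. (2024) use a $\chi^2$ divergence and allow hidden confounding, which we do not. Liang et al. (2026) treat multiple treatments. Kulynych and Asoodeh (2026) find the tight nonlinear replacement for a general IPM inequality. These results transfer the expectation of a per-unit loss between populations, and none shows that its bound is the smallest the data allow.

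Another line of work estimates the error directly. Gao (2025) gives asymptotic intervals for the absolute and relative error of ITE models, using estimated nuisance functions. Under covariate shift, Ma et al. (2023) give minimax rates for kernel regression, and Hou and Xia (2026) study confidence balls in the target norm. Our guarantees hold at each sample size and for each design, with no quantitative condition on density ratios.

Estimating a loss by an off-diagonal quadratic statistic is the method of Robins and van der Vaart (2006). Its limits are those of signal detection (Ingster and Suslina, 2003; Laurent et al., 2012), where the rate $n^{-4/(d+4)}$ below is classical. Our weights are an individual-level version of the minimax weights of Kallus (2020) and Armstrong and Kolesár (2021). Our contribution is optimality under an arbitrary random design that is unknown, together with the exact dimension at which it fails.

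The proofs borrow several ideas:

- reading a least favorable prior from a dual solution (Juditsky and Nemirovski, 2018);
- partitions with cells of varying size (Whitney; Balakrishnan and Wasserman, 2019);
- moment matching (Lepski et al., 1999);
- the variational view of kernel quadrature (Bach, 2017);
- Rudelson's (1999) covariance argument.

## 3 ITE error bounds

### 3.1 Problem setup

Write $z=(x,t)$ and $m(z)=\mathbb E[Y_t|x]$. The *design* $\mu$ is the law of $z$, $p$ is the law of $x$, and $\mu_t(A)=\mu(A\times\{t\})$. For a function $g(z)$ let $Sg(x)=g(x,1)-g(x,0)$. The $L^2$ norms are $\|\cdot\|_p$ and $\|\cdot\|_\mu$, so $\epsilon_{\rm PEHE}(f)=\|Sf-Sm\|_p^2$. For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of its singular values.

**Assumption 1.** Strong ignorability holds, and $Y_0,Y_1,f$ take values in $[-1,1]$. The function $m$ belongs to a known convex symmetric family ${\rm G}$ of functions with values in $[-1,1]$.

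The two families of interest are the following. Other radii are handled by rescaling.

- ${\rm G}_{\rm MMD}$ is the unit ball of a separable RKHS $\mathcal H$ of functions of $z$, whose kernel satisfies $k(z,z)\le1$.
- ${\rm G}_{\rm Wass}$ consists of all $g$ with $|g|\le1$ and $|g(x,t)-g(x',t)|\le\rho(x,x'):=\|\Phi(x)-\Phi(x')\|_\infty$. Here $\Phi$ is any measurable map into $[0,L]^d$.

The map $\Phi$ may be a rescaled identity or a representation. It need not be related to $f$.

**Definition 1.** For a finite-rank operator $M:L^2(\mu)\to L^2(p)$, let ${\rm IPM}_{\rm G}(M)=\sup_{g\in{\rm G}}\|Sg-Mg\|_p$. The *resolution* of the design is

$$D_n=D_n(p,\mu)=\inf_M\left\{{\rm IPM}_{\rm G}(M)+\|M\|_{S_4}/\sqrt n\right\}.$$

The operator gives each individual $x$ its own signed weights on the observed population. The IPM compares those weights with $\delta_{(x,1)}-\delta_{(x,0)}$. Taking $M=0$ shows $D_n\le2$.

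The sample consists of $3n$ independent units, $n\ge2$, independent of $f$. Parts $k=1,2$ are written $(z_j^k,y_j^k)_{j\le n}$. From the third part we use only the features $x_1,\dots,x_n$.

**Definition 2.** Let $W^k\in\mathbb R^{n\times n}$, a function of features and treatments only, attain

$$\hat D_k=\min_W\ \sup_{g\in{\rm G}}\Big(\frac1n\sum_i\Big(Sg(x_i)-\sum_jW_{ij}\,g(z_j^k)\Big)^2\Big)^{1/2}+\frac{\|W\|_{S_4}}{\sqrt n}.\tag{2}$$

Put $\hat D=\max(\hat D_1,\hat D_2)$. The *paired loss* is the positive part

$$\hat\epsilon(f)=\Big[\frac1n\sum_i\big(\hat\tau_f(x_i)-(W^1y^1)_i\big)\big(\hat\tau_f(x_i)-(W^2y^2)_i\big)\Big]_+ .$$

**Definition 3.** Fix $f$. A statistic $U\ge0$ is a *valid bound* if $\Pr(U\ge\epsilon_{\rm PEHE}(f))\ge0.9$ under every distribution obeying Assumption 1. It is *valid for $\mu$* if this holds under every such distribution with design $\mu$.

A bound that is valid for $\mu$ may use the true propensity score and any population IPM.

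### 3.2 Bounds

All proofs are in Appendix A. We begin with the replacement for (1).

**Theorem 1.** *Under Assumption 1, let $\delta\in(0,1)$ and*

$$r=\big(5\hat D+4/\sqrt n\big)\sqrt{\log(7/\delta)},\qquad \hat U=\big(\sqrt{\hat\epsilon(f)}+r\big)^2 .$$

*With probability at least $1-\delta$ we have $|\sqrt{\hat\epsilon(f)}-\sqrt{\epsilon_{\rm PEHE}(f)}|\le r$, and hence*

$$\epsilon_{\rm PEHE}(f)\le\hat U\le\big(\sqrt{\epsilon_{\rm PEHE}(f)}+2r\big)^2 .\tag{3}$$

*Moreover, for a universal constant $C$,*

$$\big(\mathbb E\hat U\big)^{1/2}\le\sqrt{\epsilon_{\rm PEHE}(f)}+C\sqrt{(\mathbb E\hat D^2+1/n)\log(7/\delta)} .$$

Our main result is that the observable term $\hat D$ is as small as knowledge of the design would allow.

**Theorem 2.** *The following hold for every design $\mu$ and every $n\ge 2$.*

*(a) For ${\rm G}_{\rm MMD}$, $\ (\mathbb E\hat D^2)^{1/2}\le10D_n+14\sqrt{\log(2n)/n}$.*

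*(b) For ${\rm G}_{\rm Wass}$ with $d\le4$, $\ \mathbb E\hat D^2\le C(L+1)^2D_n^2$, with $C$ universal.*

*(c) Take any $f$ and any distribution with design $\mu$, $m\in\frac12{\rm G}$ and ${\rm Var}(Y_t|x)\ge\sigma^2>0$. Under this distribution, every $U$ that is valid for $\mu$ satisfies*

$$\mathbb EU\ge c\,\big(\epsilon_{\rm PEHE}(f)+\sigma^4D_n^2\big).$$

*The constant $c>0$ is universal for ${\rm G}_{\rm MMD}$. For ${\rm G}_{\rm Wass}$ it depends only on $d$, which may be arbitrary.*

Take $\delta=0.1$. In cases (a) and (b), for each distribution and competitor in (c), we obtain

$$\mathbb E\hat U\le C\sigma^{-4}\,\mathbb EU+C\log(2n)/n,\tag{4}$$

where $C$ depends at most on $L$. There is no supremum over distributions in (4), and $U$ may be tailored to the distribution at hand.

In higher dimensions a second measure of imbalance appears.

**Definition 4.** With $B(x,a)$ the open $\rho$-ball, the *matching distance* is

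$$N_n=\sum_{t=0,1}\int\!\!\int_0^1 2a\,e^{-n\mu_t(B(x,a))}\,da\,dp(x).$$

The summand is the expected squared distance, capped at 1, from a random individual to the nearest unit with treatment $t$, in a sample of Poisson$(n)$ size.

**Theorem 3.** *Let ${\rm G}={\rm G}_{\rm Wass}$, with any $d$.*

*(a) For every design, $\mathbb E\hat D^2\le C_d\,(D_n^2+N_{n/8})$.*

*(b) For each $\zeta>0$ there are $c>0$ and $n_0$, depending only on $d$ and $\zeta$, with the following property. Take $n\ge n_0$, any $f$, any distribution with design $\mu$ and $m\in\frac12{\rm G}$, and any valid bound $U$. Then some design $\mu'\ge\mu/2$, with the same $p$ and the same outcome laws, gives*

$$\mathbb EU\ge c\,N_{n^{1+\zeta}}(\mu)-1/n.$$

*(c) Let $d\ge5$ and let $\Phi$ be the identity on $[0,1]^d$. No valid bound satisfies (4) for all designs. It fails by a polynomial factor in $n$ on a design with propensities in $[1/4,3/4]$.*

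For $\mu'$ as in (b), the identity map $L^2(\mu')\to L^2(\mu)$ has norm at most $\sqrt2$. Hence $D_n(\mu')\le\sqrt2D_n(\mu)$, and clearly $N_{n/8}(\mu')\le N_{n/16}(\mu)$. On this neighborhood of any design, the best valid bound therefore has worst-case size $\epsilon_{\rm PEHE}+D_n^2+N$, up to constants and $1/n$, with $N$ between $N_{n^{1+\zeta}}$ and $N_{n/16}$.

**An assumption on $m$ is necessary.** The loss condition behind (1) cannot by itself give an informative observable bound. Let $y=\pm1$ and $f=0$, so that the per-unit loss equals 1 for every $m$. Let $p$ have no atoms, and let $m(x,1)=-m(x,0)$ be independent random signs on $K$ cells of equal mass. Then $\epsilon_{\rm PEHE}=4$, while the law of the sample is within total variation $(3n)^2/K$ of its law under $m=0$. A bound valid for all these distributions is at least 4 with probability 0.9 even when $f$ is perfect.

## 4 Algorithm for bounding ITE error

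**Algorithm 1.** Input: a sample of size $3n$, a family ${\rm G}$, hypotheses $f_1,\dots,f_K$ fitted on other data, and a level $\delta$.

1. Split the sample into three parts.
2. Solve the convex problem (2) for $k=1,2$.
3. Compute the imputed effects $W^1y^1$ and $W^2y^2$.
4. For each $f_l$, report $\hat\epsilon(f_l)$ and $\hat U$ at level $\delta/K$.
5. Select the hypothesis with the smallest paired loss.

The weights are computed once for all hypotheses. By Theorem 1 and a union bound, with probability $1-\delta$ the selected hypothesis has $\sqrt{\epsilon_{\rm PEHE}}$ within $2r$ of the best. This gives a guarantee for choosing the IPM weight in the algorithm of SJS.

For ${\rm G}_{\rm MMD}$, the supremum in (2) is $n^{-1/2}\|[I,-W]\mathbf K^{1/2}\|$. Here $\mathbf K$ is the Gram matrix of the functionals $g\mapsto Sg(x_i)$ and $g\mapsto g(z_j^k)$. For ${\rm G}_{\rm Wass}$ the supremum is a maximum over a polytope, and we make no claim about running time.

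## 5 Rates of convergence

We now compare the new penalty with the old one. Let $u_*=\min_tp(t)$, and let $\omega(\eta)=p\{x:\min_tp(t|x)<\eta\}$ be the mass of the region of poor overlap.

**Proposition 1.** *Let $\gamma=2/3$ for ${\rm G}_{\rm MMD}$ and $\gamma=\min\{4/(d+4),2/d\}$ for ${\rm G}_{\rm Wass}$. For every $\eta\in(0,1]$,*

$$\mathbb E\hat D^2\le C\big(\omega(\eta)+(\eta n)^{-\gamma}\big)\qquad\text{and}\qquad\mathbb E\hat D^2\le C\big(\Delta+(u_*n)^{-\gamma}\big),$$

*where $C$ depends at most on $d$ and $L$. In the second inequality:*

- *For ${\rm G}_{\rm Wass}$, $\Delta$ is the squared 2-Wasserstein distance between $p_\Phi^{t=0}$ and $p_\Phi^{t=1}$.*
- *For ${\rm G}_{\rm MMD}$, the kernel has the two-head form $1\{t=t'\}k_0(\Phi(x),\Phi(x'))$, and $\Delta$ is the MMD between the same distributions for the kernel $k_0^2$.*

The second inequality recovers the penalties of SJS. They use the same MMD, and the squared 2-Wasserstein distance is at most $L$ times the 1-Wasserstein distance.

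The first inequality shows that $r\to0$ under strong ignorability alone, because $\omega(\eta)\to0$ as $\eta\to0$. Under strict overlap, $r^2$ is of order at most $n^{-2/3}$ for every bounded kernel. In the Wasserstein case $r^2$ is of smaller order than the minimax estimation error $n^{-2/(d+2)}$. The two sides of (3) then have ratio tending to one, even for hypotheses whose error decays at that rate.

## 6 Conclusion

We have given an observable ITE error bound that converges to the true error. It is optimal for every design in the MMD case, and in the Wasserstein case exactly when $d\le4$. Open questions include removing the factor $n^\zeta$ in Theorem 3, improving the exponential dependence of our Wasserstein constants on $d$, and evaluating the method empirically.

## A Proofs

### A.1 Auxiliary lemmas

**Lemma A1.** *Let $\xi,\xi'$ be independent vectors, each satisfying $\mathbb Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2}$ for all $v$. If $\|\Gamma\|_{S_2}<1$, then $\mathbb Ee^{\xi^\top\Gamma\xi'}\le(1-\|\Gamma\|_{S_2}^2)^{-1/2}$.*

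*Proof.* Replacing $\xi$, and then $\xi'$, by a standard Gaussian vector can only increase the expectation. For Gaussians it equals $\prod_j(1-s_j^2)^{-1/2}$, where $s_j$ are the singular values of $\Gamma$. ∎

The next lemma applies to any probability measures $p$ and $\mu$, whether or not $p$ is the marginal of $\mu$.

**Lemma A2.** *For either family there are finitely many $v_j\in{\rm span}\,{\rm G}$ such that:*

1. *the $Sv_j$ are orthogonal in $L^2(p)$, and $\sum_j\|Sv_j\|_p^2\ge D_n^2/3$;*
2. *$\sum_{j,l}\langle v_j,v_l\rangle_\mu^2\le n^{-2}$;*
3. *$\sum_j\|\Lambda v_j\|^2\le\sup_{g\in{\rm G}}\|\Lambda g\|^2$ for every linear map $\Lambda$ into a Hilbert space.*

*Proof.* Assume $D_n>0$. Both families are totally bounded in $\|Sg\|_p+\|g\|_\mu$. For the RKHS this holds because both maps are Hilbert–Schmidt, and for Lipschitz functions it follows from Arzelà–Ascoli. Take an $\eta$-net $u_1,\dots,u_K\in{\rm G}$, and let $D'\le2$ be the resolution with ${\rm G}$ replaced by the net. Near-minimizers have $\|M\|\le3\sqrt n$, so $D_n\le D'+\eta(1+3\sqrt n)$. Choose $\eta$ so that $D'^2\ge2D_n^2/3$.

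By projection, we may restrict $M$ to map the span of the $u_l$ into the span of the $Su_l$. Write

$$\max_l\|(S-M)u_l\|_p=\max\Big\{\sum_l\langle w_l,(S-M)u_l\rangle_p:\sum_l\|w_l\|_p\le1\Big\}.$$

The finite-dimensional minimax theorem and the duality of $S_4$ with $S_{4/3}$ give $w_l$ such that

$$D'=\sum_l\langle w_l,Su_l\rangle_p,\qquad\sum_l\|w_l\|_p\le1,\qquad\|Y\|_{S_{4/3}}\le1,$$

where $Yg=\sqrt n\sum_l\langle u_l,g\rangle_\mu w_l$.

Put $\alpha_l=\|w_l\|_p$ and discard the indices with $\alpha_l=0$. Let $\Omega$, $T$ and $T_S$ be the operators on Euclidean space whose columns are, respectively, $w_l/\sqrt{\alpha_l}\in L^2(p)$, $\sqrt{\alpha_l}u_l\in L^2(\mu)$ and $\sqrt{\alpha_l}Su_l\in L^2(p)$. Then $Y=\sqrt n\,\Omega T^*$. On the range of $\Omega$ define

$$P=\Omega\Omega^*+(YY^*)^{2/3},\qquad J=\Omega^*P^{-1/2}.$$

We have ${\rm tr}\,P\le2$ and $\|J\|\le1$. Let $(e_j)$ be an orthonormal eigenbasis of $(T_SJ)^*T_SJ$, and set $v_j=\sum_l(Je_j)_l\sqrt{\alpha_l}\,u_l$.

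The functions $Sv_j=T_SJe_j$ are orthogonal. Since $\Omega=P^{1/2}J^*$,

$$D'=\langle\Omega,T_S\rangle_{S_2}=\langle P^{1/2},T_SJ\rangle_{S_2}\le\sqrt2\,\|T_SJ\|_{S_2}.$$

This proves 1.

By the singular value decomposition, $Y=(YY^*)^{1/3}Z$ with $\|Z\|_{S_4}^4=\|Y\|_{S_{4/3}}^{4/3}\le1$. Also $\|P^{-1/2}(YY^*)^{1/3}\|\le1$, because $(YY^*)^{2/3}\preceq P$. Thus $\sqrt n\|TJ\|_{S_4}=\|P^{-1/2}Y\|_{S_4}\le1$, which is 2.

Finally, $\|J\|\le1$ gives $\sum_j\|\Lambda v_j\|^2\le\sum_l\alpha_l\|\Lambda u_l\|^2$, which proves 3. ∎

**Lemma A3.** *Take a distribution as in Theorem 2(c). Let $b_j$ be finitely many bounded functions with $Sb_j$ orthogonal and $\sum_{j,l}\langle b_j,b_l\rangle_\mu^2\le n^{-2}$. Put $A^2=\sum_j\|Sb_j\|_p^2$. Suppose that $g_\varepsilon=\sum_j\varepsilon_jb_j$ lies in ${\rm G}$ for at least half of the sign vectors $\varepsilon$. Then every $U$ valid for $\mu$ has $\mathbb EU\ge c(\epsilon_{\rm PEHE}+\sigma^4A^2)$, with $c$ universal.*

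*Proof.* Let $a=\sigma^2/2\le1/2$. Validity gives $\mathbb EU\ge0.9\,\epsilon_{\rm PEHE}$, so we may assume $\sqrt{\epsilon_{\rm PEHE}}\le aA/2$.

Write $v(z)={\rm Var}(Y_t|x)$. For $g_\varepsilon\in{\rm G}$, multiply the conditional law of $Y_t$ by

$$1+a\,g_\varepsilon(z)\,(y-m(z))/v(z)\ge0.$$

The result is a probability law with mean $m+ag_\varepsilon\in{\rm G}$. Since $\|Sg_\varepsilon\|_p=A$, the error of $f$ under this law is at least $a^2A^2/4$. So the event $\mathcal E=\{U\ge a^2A^2/4\}$ has probability at least 0.9 under each of these laws.

Let $\mathcal L$ be the likelihood ratio of their uniform mixture, for the whole sample. Two individual likelihood ratios have inner product

$$\Big(1+a^2\!\int\frac{g_\varepsilon g_{\varepsilon'}}{v}\,d\mu\Big)^{3n}\le e^{\varepsilon^\top\Gamma\varepsilon'},\qquad\Gamma_{jl}=3na^2\!\int\frac{b_jb_l}{v}\,d\mu .$$

We have $0\preceq\Gamma\preceq3na^2\sigma^{-2}(\langle b_j,b_l\rangle_\mu)_{jl}$, so $\|\Gamma\|_{S_2}\le3/4$. Lemma A1 gives $\mathbb E\mathcal L^2\le4\sqrt{16/7}$, where the factor 4 accounts for restricting the signs. By Cauchy–Schwarz, $0.81\le\mathbb E\mathcal L^2\cdot\Pr(\mathcal E)$. Hence $\Pr(\mathcal E)\ge1/8$ and $\mathbb EU\ge a^2A^2/32$. ∎

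### A.2 The general bound

*Proof of Theorem 1.* Condition on all features and treatments. The noises $\xi^k_j=y_j^k-m(z_j^k)$ are independent and centered, and each lies in an interval of length 2. By Hoeffding's lemma they satisfy the hypothesis of Lemma A1. Put

$$V_k=W^k/\sqrt n,\qquad a=n^{-1/2}\big(\hat\tau_f(x_i)-\tau(x_i)\big)_i,\qquad\beta_k=n^{-1/2}(\tau(x_i))_i-V_k\,(m(z_j^k))_j .$$

Since $m\in{\rm G}$, both $|\beta_k|$ and $\|V_k\|_{S_4}$ are at most $\hat D$. Let $\bar a=a+(\beta_1+\beta_2)/2$ and $b=(\beta_1-\beta_2)/2$. Then $\hat\epsilon$ is the positive part of

$$Z=|\bar a|^2-|b|^2-\langle\bar a-b,V_1\xi^1\rangle-\langle\bar a+b,V_2\xi^2\rangle+\langle V_1\xi^1,V_2\xi^2\rangle .$$

Fix $\ell\ge1$ and put $E=\hat D\sqrt\ell$.

- The sum of the two linear terms is sub-Gaussian with variance proxy $2\hat D^2(|\bar a|^2+|b|^2)$. Its absolute value exceeds $2E(|\bar a|+E)$ with probability at most $2e^{-\ell}$.
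- We have $\|V_1^\top V_2\|_{S_2}\le\hat D^2$. By Lemma A1 with $\Gamma=\pm V_1^\top V_2/(2\hat D^2)$, the last term exceeds $2E^2$ in absolute value with probability at most $3e^{-\ell}$.

Outside these events, $|Z-|\bar a|^2|\le2E|\bar a|+5E^2$. This gives $\sqrt{\hat\epsilon}\le|\bar a|+\sqrt5E$ and $(|\bar a|-E)^2\le\hat\epsilon+6E^2$. Since $|\bar a-a|\le E$,

$$\big|\sqrt{\hat\epsilon}-|a|\big|\le(2+\sqrt6)E\le5\hat D\sqrt\ell .\tag{5}$$

Unconditionally, $|a|^2/16$ is an average of $n$ independent variables in $[0,1]$ with mean $\epsilon_{\rm PEHE}/16$. Bernoulli laws satisfy ${\rm KL}(q\|q')\ge(\sqrt q-\sqrt{q'})^2$. The Chernoff–Hoeffding bound therefore gives, except with probability $2e^{-\ell}$,

$$\big||a|-\sqrt{\epsilon_{\rm PEHE}}\big|\le4\sqrt{\ell/n}.\tag{6}$$

Taking $\ell=\log(7/\delta)$ proves (3). Integrating the tails in (5) and (6) gives $\mathbb E(\sqrt{\hat\epsilon}-\sqrt{\epsilon_{\rm PEHE}})^2\le C(\mathbb E\hat D^2+1/n)$. Minkowski's inequality gives the last claim. ∎

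### A.3 Lipschitz functions

We identify subsets of $\mathbb R^d$ with their preimages under $\Phi$ when measuring them. For a half-open dyadic cube $Q$ of side $s_Q$, let $2Q$ and $3Q$ be its concentric dilates. A *packing* is a finite family of dyadic cubes with $s_Q\le1$ whose triples $3Q$ are disjoint. Its *load* for treatment $t$ is

$$\kappa=\Big(\sum_Q\big(s_Q^2\,n\mu_t(3Q)\big)^2\Big)^{1/2}.$$

Define the bumps $b_Q(x,t')=1\{t'=t\}\,(s_Q-{\rm dist}_\infty(\Phi(x),Q))_+$. Each is 1-Lipschitz, is at most $s_Q$, vanishes outside $3Q$, and is at least $s_Q/2$ on $2Q\times\{t\}$. The supports are disjoint. Hence all signed sums of bumps lie in ${\rm G}_{\rm Wass}$, the $Sb_Q$ are orthogonal, and

$$\sum_Q\|Sb_Q\|_p^2\ge\frac14\sum_Qs_Q^2\,p(2Q),\qquad\sum_{Q,Q'}\langle b_Q,b_{Q'}\rangle_\mu^2\le\frac{\kappa^2}{n^2}.\tag{7}$$

**Lemma A4.** *Let $a(x)\in[0,1]$ be 1-Lipschitz for $\rho$. There is a packing with $\sum_Qs_Q^2p(Q)\ge c_d\int a^2dp$, in which each cube contains a point $x_Q$ with $8s_Q\le a(x_Q)<16s_Q$.*

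*Proof.* For each $x$ with $a(x)>0$, take the dyadic cube containing $\Phi(x)$ whose side lies in $(a(x)/16,a(x)/8]$. The resulting countable family satisfies $\int a^2dp\le256\sum_Qs_Q^2p(Q)$.

If $3Q$ meets $3Q'$, then $\rho(x_Q,x_{Q'})\le2s_Q+2s_{Q'}$. Thus $8s_Q<18s_{Q'}+2s_Q$, so $s_Q\le2s_{Q'}$, and symmetrically. Each triple therefore meets a number of others that is bounded in terms of $d$. Greedy coloring splits the family into boundedly many classes with disjoint triples. Take a large finite part of the best class. ∎

**Lemma A5.** *For any probability measures $p$ and $\mu$:*

1. *every packing satisfies $\sum_Qs_Q^2p(2Q)\le4\max(1,\kappa)D_n^2$;*
2. *some $t$ and some packing have $\kappa\le1$ and $\sum_Qs_Q^2p(Q)\ge c_dD_n^2$.*

*Proof.* For 1, let $g=\sum_Q\varepsilon_Qb_Q$ with random signs. For any $M$, Hölder's inequality for Schatten norms and (7) give

$$\mathbb E\|Mg\|_p^2=\sum_Q\|Mb_Q\|_p^2\le\|M\|_{S_4}^2\,\kappa/n.$$

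Combine this with $\|Sg\|_p\le{\rm IPM}_{\rm G}(M)+\|Mg\|_p$ and the first part of (7).

For 2, let $V(z)=(v_j(z))_j$ be given by Lemma A2. Apply property 3 to point evaluations and their differences. It shows that $|V|\le1$ and that each $V(\cdot,t)$ is 1-Lipschitz. By property 1, some $t$ has $\int|V(x,t)|^2dp\ge D_n^2/12$.

Apply Lemma A4 to $a=|V(\cdot,t)|$. Points of $3Q$ are within $2s_Q\le a(x_Q)/4$ of $x_Q$. So for $x,x'\in3Q$,

$$\langle V(x,t),V(x',t)\rangle\ge\big(1-\tfrac12-\tfrac1{16}\big)a(x_Q)^2\ge s_Q^2 .$$

Therefore $\kappa^2\le n^2\iint\langle V(z),V(z')\rangle^2d\mu\,d\mu=n^2\sum_{j,l}\langle v_j,v_l\rangle_\mu^2\le1$. ∎

*Proof of Theorem 2(c) for ${\rm G}_{\rm Wass}$.* Apply Lemma A3 to the bumps of the packing in Lemma A5(2), using (7). ∎

*Proof of Theorem 3(a).* Let $\hat p$ be the empirical law of $x_1,\dots,x_n$, and let $\hat\mu$ be that of part $k$. Every operator $L^2(\hat\mu)\to L^2(\hat p)$ is represented by a matrix $W$ with the same nonzero singular values. Thus $\hat D_k\le D_n(\hat p,\hat\mu)$. Lemma A5(2) gives a treatment $t$ and a packing, with load at most 1 under $\hat\mu$, such that

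$$\hat D_k^2\le C_d\sum_Qs_Q^2\,\hat p(Q).$$

Call a cube *good* for $t$ if $\hat\mu_t(3Q)\ge\mu_t(3Q)/2$ and $\hat p(Q)\le3p(2Q)$. The good cubes of the packing have load at most 2 under $\mu$. By Lemma A5(1), they contribute at most $24D_n^2$ to the sum.

We bound the remainder by summing over both treatments and all bad dyadic cubes of side at most 1. Fix a side $s$, condition on $x_1=x$, and let $Q$ be the cube of that side containing $x$. By Chernoff's bound, the first condition fails with probability at most $e^{-n\mu_t(3Q)/8}$. The second fails with probability at most

$$\Pr\big(1+{\rm Bin}(n-1,p(Q))>3np(2Q)\big)\le e^{1+(e-1)np(Q)-3np(2Q)}\le e^{1-np(2Q)} .$$

Both $\mu_t(3Q)$ and $p(2Q)$ are at least $\mu_t(B(x,s/2))$. The expected contribution of the bad cubes is therefore at most

$$(1+e)\sum_t\int\sum_{s=1,\frac12,\frac14,\dots}s^2e^{-n\mu_t(B(x,s/2))/8}\,dp(x)\le\frac{16}3(1+e)\,N_{n/8}.$$

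The last step uses $\int_{s/4}^{s/2}2a\,da=3s^2/16$. ∎

For the next two proofs define

$$a_{t,\lambda}(x)=\sup\{a\in[0,1]:\mu_t(B(x,a))\le\lambda\}.$$

This function is 1-Lipschitz. The packing that Lemma A4 assigns to it satisfies $\mu_t(3Q)\le\lambda$, because $3Q\subset B(x_Q,a_{t,\lambda}(x_Q)/2)$.

*Proof of Theorem 2(b).* Take the packing for $a_{t,j/n}$, where $j\ge1$ is an integer. Its cubes are disjoint and lie in $[0,L+1]^d$. Since $d\le4$,

$$\sum_Qs_Q^4\le\sum_Qs_Q^d\le(L+1)^4.$$

Its load is thus at most $j(L+1)^2$. Lemmas A4 and A5(1) give $\int a_{t,j/n}^2\,dp\le Cj(L+1)^2D_n^2$. Split the integral in Definition 4 according to the least $j\ge1$ with $n\mu_t(B(x,a))\le j$. This gives

$$N_{n/8}\le\sum_t\sum_{j\ge1}e^{-(j-1)/8}\int a_{t,j/n}^2\,dp\le C'(L+1)^2D_n^2 .$$

Now apply Theorem 3(a). ∎

*Proof of Theorem 3(b).* Let $\lambda=n^{-1-\zeta/2}$. By Definition 4,

$$N_{n^{1+\zeta}}\le\sum_t\int a_{t,\lambda}^2\,dp+2e^{-n^{\zeta/2}}.$$

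So some $t$ and some packing have $\mu_t(3Q)\le\lambda$ for every $Q$, and

$$H:=\sum_Qs_Q^2p(Q)\ge c_d\big(N_{n^{1+\zeta}}-2e^{-n^{\zeta/2}}\big).$$

*Two priors.* Let $k=\lceil4/\zeta\rceil$, and let $\nu_0$ be uniform on $[1/2,1]$. Choose the polynomial $R$ of degree at most $k$ such that $\int RF\,d\nu_0=F(0)$ for all polynomials $F$ of degree at most $k$. Put $q=1/\max_{[1/2,1]}|R|$. Then $\nu_1=q\delta_0+(1-qR)\nu_0$ is a probability measure whose first $k$ moments are those of $\nu_0$.

*The designs.* Given $\theta=(\theta_Q)$, define $\mu_\theta$ as follows. Draw a unit from $\mu$. If it lies in $3Q$ and has treatment $t$, switch its treatment with probability $1-\theta_Q$. This leaves $p$ unchanged, and $\mu_\theta\ge\mu/2$ when all $\theta_Q\ge1/2$. Let $\mathbb P_i$ be the law of the sample when the $\theta_Q$ are drawn independently from $\nu_i$.

Condition on the $3n$ units before switching. If no $3Q$ contains more than $k$ units with treatment $t$, the law of the switches depends only on the first $k$ moments of the prior. Hence

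$${\rm TV}(\mathbb P_0,\mathbb P_1)\le\sum_Q\big(3n\mu_t(3Q)\big)^{k+1}\le3n(3n\lambda)^k\le3^{k+1}/n .$$

*Hidden error.* When $\theta_Q=0$, treatment $t$ is never observed in $3Q$. Put $g=\frac12\sum_{\theta_Q=0}b_Q$. Changing $m$ to $m\pm g\in{\rm G}$, by altering only those unobserved outcomes, does not affect the sample. By the parallelogram law, one of the two signs gives

$$\epsilon_{\rm PEHE}\ge\|Sg\|_p^2\ge\frac1{16}\sum_{\theta_Q=0}s_Q^2\,p(Q).$$

The bound $U$ must be at least this large with probability 0.9. Indeed, replacing the zero values of $\theta_Q$ by positive values tending to zero restores strong ignorability, keeps $\epsilon_{\rm PEHE}$ fixed, and gives convergence in total variation.

Under $\nu_1$ the last sum lies in $[0,H]$ and has mean $qH$. It is therefore at least $qH/2$ with probability at least $q/2$. So $\mathbb P_1(U\ge qH/32)\ge0.45q$, and $\mathbb P_0(U\ge qH/32)\ge0.4q$ for large $n$. Some $\theta$ with all entries in $[1/2,1]$ then has $\mathbb EU\ge q^2H/80$. This proves the claim for $n\ge n_0$. ∎

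### A.4 Functions in an RKHS ball

*Proof of Theorem 2(c) for ${\rm G}_{\rm MMD}$.* Take $b_j=v_j/\sqrt2$ from Lemma A2. Property 3 gives $\mathbb E\|\sum_j\varepsilon_jb_j\|_{\mathcal H}^2\le1/2$. By Markov's inequality, at least half of the signed sums lie in ${\rm G}$. Lemma A3 applies with $A^2\ge D_n^2/6$. ∎

*Proof of Theorem 2(a).* Fix $k$ and a finite-rank $M$. Let $\phi(z)\in\mathcal H$ be the feature map and $\phi_j=\phi(z_j^k)$. Let $X:\mathcal H\to L^2(\mu)$ be the inclusion, and let $\hat X:\mathcal H\to\mathbb R^n$ be evaluation on part $k$. Then ${\rm IPM}_{\rm G}(M)=\|S-MX\|$.

*Step 1: replacing $\mu$ by the sample.* Define

$$F=MX,\qquad R=(4I+\hat X^*\hat X)^{-1},\qquad\Xi=FRF^*,\qquad W_0=FR\hat X^* .$$

We have $F-W_0\hat X=4FR$, $\ 4R^2\preceq R$ and $W_0W_0^*\preceq\Xi$. Hence

$$Z:=\|S-W_0\hat X\|+\|W_0\|_{S_4}\le{\rm IPM}_{\rm G}(M)+3\|\Xi\|_{S_2}^{1/2}.\tag{8}$$

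To bound the mean of $\Xi$, we use the identity

$$\langle u,Ru\rangle=\min_{c\in\mathbb R^n}\big\{|c|^2+\tfrac14\|u-\hat X^*c\|^2\big\}.$$

For $u=X^*b=\mathbb E[b(z)\phi(z)]$, take $c_j=b(z_j^k)/n$. Both $\mathbb E|c|^2$ and $\mathbb E\|u-\hat X^*c\|^2$ are at most $\|b\|_\mu^2/n$. Therefore $\mathbb E\Xi\preceq\frac5{4n}MM^*$.

To bound the fluctuations, let $\Xi_{-j}$ be computed without unit $j$. Put $w_j=R^{1/2}\phi_j$ and $P=R^{1/2}F^*FR^{1/2}$. Then $\|w_j\|^2\le1/4$, $\ \sum_jw_j\otimes w_j\preceq I$ and $\|P\|_{S_2}=\|\Xi\|_{S_2}$. The Sherman–Morrison formula gives

$$\sum_j\|\Xi-\Xi_{-j}\|_{S_2}^2=\sum_j\frac{\langle w_j,Pw_j\rangle^2}{(1-\|w_j\|^2)^2}\le\frac49\sum_j\|Pw_j\|^2\le\frac49\|\Xi\|_{S_2}^2 .$$

Apply the Efron–Stein inequality to each entry of $\Xi$ and sum. This yields $\mathbb E\|\Xi\|_{S_2}^2-\|\mathbb E\Xi\|_{S_2}^2\le\frac49\mathbb E\|\Xi\|_{S_2}^2$, and so

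$$\mathbb E\|\Xi\|_{S_2}^2\le\frac95\cdot\frac{25}{16}\cdot\frac{\|M\|_{S_4}^4}{n^2}.$$

With (8), we obtain $(\mathbb EZ^2)^{1/2}\le{\rm IPM}_{\rm G}(M)+4\|M\|_{S_4}/\sqrt n$.

*Step 2: replacing $p$ by the sample.* Define

$$\hat Sg=n^{-1/2}(Sg(x_i))_i,\qquad\lambda=\frac{32\log(2n)}n,\qquad\Sigma=S^*S+\lambda I,\qquad\Lambda=\|\hat S\Sigma^{-1/2}\|^2 .$$

Then $\Lambda=\|\frac1n\sum_i\chi_i\otimes\chi_i\|$, where $\chi_i=\Sigma^{-1/2}(\phi(x_i,1)-\phi(x_i,0))$. These vectors satisfy $\|\chi_i\|^2\le4/\lambda$ and $\mathbb E\,\chi_i\otimes\chi_i\preceq I$.

For fixed symmetric $n\times n$ matrices $A_i$ and random signs $\varepsilon_i$, Tropp (2015, Theorem 4.1.1) gives

$$\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|\le\Big(2\log(2n)\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}.$$

Symmetrize, and apply this conditionally on the $\chi_i$, within their span:

$$\mathbb E\Lambda\le1+2\Big(\frac{8\log(2n)}{\lambda n}\,\mathbb E\Lambda\Big)^{1/2}=1+\sqrt{\mathbb E\Lambda}.$$

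Hence $\mathbb E\Lambda\le3$.

The operator $J=\hat S\Sigma^{-1}S^*$ satisfies $\|J\|\le\sqrt\Lambda$ and $\|\hat S-JS\|=\lambda\|\hat S\Sigma^{-1}\|\le\sqrt{\lambda\Lambda}$. Using $W=\sqrt n\,JW_0$ in (2) gives $\hat D_k\le\sqrt\Lambda\,(Z+\sqrt\lambda)$. The variables $\Lambda$ and $Z$ are independent, so optimizing over $M$ gives $(\mathbb E\hat D_k^2)^{1/2}\le\sqrt3\,(4D_n+\sqrt\lambda)$. Finally, $\hat D^2\le\hat D_1^2+\hat D_2^2$. ∎

### A.5 Rates and the dimension threshold

*Proof of Proposition 1 for ${\rm G}_{\rm MMD}$.* Suppose that for all $g\in\mathcal H$,

$$\|Sg\|_p^2\le\|g\|_\mu^2/\eta'+\Delta'\|g\|_{\mathcal H}^2.\tag{9}$$

Then $S=J_1X/\sqrt{\eta'}+\sqrt{\Delta'}J_2$ for contractions $J_1,J_2$. Let $\Pi$ project onto the top $j$ left singular vectors of $S$. Since $\|S\|_{S_2}\le2$, we have $\|(I-\Pi)S\|\le2/\sqrt{j+1}$. Take $M=\Pi J_1/\sqrt{\eta'}$, which has $\|M\|_{S_4}\le j^{1/4}/\sqrt{\eta'}$. With $j=\lfloor(\eta'n)^{2/3}\rfloor$ we obtain

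$$D_n\le\sqrt{\Delta'}+3(\eta'n)^{-1/3}.$$

Splitting off the region of poor overlap proves (9) with $(\eta',\Delta')=(\eta/2,4\omega(\eta))$.

For the two-head kernel, each head $g_t$ obeys $|\int g_t^2\,d(p^{t=1}-p^{t=0})|\le\Delta\|g_t\|^2$, in its RKHS norm. Together with $(Sg)^2\le2g_0^2+2g_1^2$, this proves (9) with $(\eta',\Delta')=(u_*/2,2\Delta)$. Theorem 2(a) finishes both cases. ∎

*Proof of Proposition 1 for ${\rm G}_{\rm Wass}$.* Suppose that for each $t$ there are a probability measure $q_t\le\mu_t/\eta'$ and a coupling $(x,x')$ of $p$ and $q_t$ with $\mathbb E\rho(x,x')^2\le\Delta'$. Since $\hat D\le2$, we may assume $\eta'n\ge1$.

Divide $[0,L]^d$ into $j^d$ equal cells. Let $\bar g_t$ be the cellwise $q_t$-average of $g(\cdot,t)$, and put $M_tg(x)=\mathbb E[\bar g_t(x')|x]$. This operator has rank at most $j^d$ and norm at most $\eta'^{-1/2}$. For $g\in{\rm G}$ it satisfies $\|g(\cdot,t)-M_tg\|_p\le\sqrt{\Delta'}+L/j$. Taking $M=M_1-M_0$ and $j=\lceil(\eta'n)^{2/(d+4)}\rceil$ gives

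$$D_n^2\le C\big(\Delta'+(\eta'n)^{-4/(d+4)}\big).\tag{10}$$

For $d\le4$, Theorem 2(b) now applies. For $d\ge5$ we also need $N_{n/8}$. The capped nearest-neighbor distance of $x$ is at most $\rho(x,x')$ plus that of $x'$. For $a\le1$, partition $[0,L]^d$ into at most $((L+1)/a)^d$ cells $A$ of diameter less than $a$. Then

$$\int e^{-n\mu_t(B(x',a))/8}\,dq_t(x')\le\sum_Aq_t(A)e^{-\eta'nq_t(A)/8}\le\min\Big\{1,\frac{8(L+1)^d}{a^d\eta'n}\Big\}.$$

Integrating against $2a\,da$ gives $N_{n/8}\le C(\Delta'+(\eta'n)^{-2/d})$, and Theorem 3(a) applies.

It remains to choose $q_t$.

- For the first inequality we may assume $\omega(\eta)\le1/2$. Let $q_t$ be $p$ conditioned on the region of good overlap, so that $(\eta',\Delta')=(\eta/2,L^2\omega(\eta))$.
- For the second, let $q_t=p(\cdot|t)$ and transport only the other treatment group, so that $(\eta',\Delta')=(u_*,\Delta)$. ∎

*Proof of Theorem 3(c).* We first construct a competitor that knows $\mu$, by the standard U-statistic argument. Write $Mg=\int w_z\,g(z)\,d\mu(z)$ with $w_z\in L^2(p)$. Put $s=\|M\|_{S_4}/\sqrt n$ and $D={\rm IPM}_{\rm G}(M)+s$. Using $n$ units, let

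$$Z=\frac1{n(n-1)}\sum_{i\ne j}\langle\hat\tau_f-y_iw_{z_i},\ \hat\tau_f-y_jw_{z_j}\rangle_p .$$

Its mean is $\theta^2$, where $\theta=\|\hat\tau_f-Mm\|_p$ is within ${\rm IPM}_{\rm G}(M)$ of $\sqrt{\epsilon_{\rm PEHE}}$. The covariance of $yw_z$ is at most $MM^*$, so Hoeffding's decomposition gives ${\rm Var}\,Z\le4\theta^2s^2+4s^4$.

We have $(\sqrt{Z_+}-\theta)^2\le\min\{|Z-\theta^2|,(Z-\theta^2)^2/\theta^2\}$. Use the first term when $\theta\le2s$ and the second otherwise. This gives $\mathbb E(\sqrt{Z_+}-\theta)^2\le5s^2$, and hence $\mathbb E(\sqrt{Z_+}-\sqrt{\epsilon_{\rm PEHE}})^2\le5D^2$. By Markov's inequality, $(\sqrt{Z_+}+\sqrt{50}\,D)^2$ is valid for $\mu$. Its mean is at most $C(\epsilon_{\rm PEHE}+D^2)$.

Now let $p$ be uniform on $[0,1]^d$, let the propensity be $1/2$, let the outcomes be fair signs, and let $f=m=0$. Since $\mu_t(B(x,a))\le(2a)^d$, we have $N_{n^{1+\zeta}}\ge c\,n^{-2(1+\zeta)/d}$. By Theorem 3(b), for small $\zeta$ and large $n$, every valid bound has mean at least $c'n^{-2(1+\zeta)/d}$ on some design with propensities in $[1/4,3/4]$.

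On that design, (10) holds with $\Delta'=0$ and $\eta'=1/4$. The competitor therefore has mean $O(n^{-4/(d+4)})$. For $d\ge5$ and small $\zeta$ we have $2(1+\zeta)/d<4/(d+4)$, so (4) fails by a polynomial factor. ∎
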